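# Cardinality-Constrained Multi-Objective Optimization: Few Supports Carry the Whole Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many support sets are needed to describe the Pareto set of a problem with $m$ smooth objectives, $n$ variables and at most $s$ nonzero components. Front reconstruction methods presuppose that this number is small, although two quadratics with identity Hessian can require all $\binom ns$ supports. We prove, without convexity assumptions, that a small random perturbation of the linear terms removes this behavior. For data of unit scale and Gaussian noise of standard deviation $\sigma\le1$, the weakly Pareto optimal points in the unit box are covered exactly by $(2ms\ln(2n)/\sigma)^{O(m)}$ supports in expectation. The dependence on the dimension is thus polylogarithmic, and an exponent linear in $m$ is unavoidable. For arbitrary noise with bounded density we obtain a bound polynomial in $n$, with the optimal exponent in the density parameter, and we show that no polylogarithmic bound holds in this generality. Finally, we recover all the relevant supports from a polynomial expected number of inexactly solved scalar problems.

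**MSC:** 90C26 · 90C29 · 68Q87

## 1 Introduction

In cardinality-constrained multi-objective optimization (MOO), several functions are minimized over the vectors with at most $s$ nonzero components. The feasible set is a union of $\binom ns$ coordinate subspaces, and the Pareto front is assembled from pieces contributed by some of them. Building on the scalar theory of Beck and Eldar [2], optimality conditions and algorithms for these problems were developed in [11, 12]. Later work has addressed sparse portfolios [1] and second-order conditions [10].

The *Sparse Front Steepest Descent* (SFSD) method of Lapucci and Mansueto [12] first selects a list of supports and then explores the subspace of each one. Its design rests on the observation that few supports contribute to the front. This premise matters beyond SFSD, since it decides whether the exact front has a short description by supports at all. To our knowledge it has not been proved, and in the worst case it is false (Example 1).

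In discrete MOO, a similar gap has been explained by *smoothed analysis* [19], in which an arbitrary instance is slightly perturbed at random. After the work of Beier and Vöcking [3], Röglin and Teng [18] and Moitra and O'Donnell [15], Brunsch and Röglin [5] bounded the expected number of Pareto optima in a subset of $\{0,1\}^n$ by $O((n^2\phi)^{m-1})$. In their model, $m-1$ objectives are linear, with coefficients having quasiconcave densities at most $\phi$. They also treat bounded integer variables and random combinations of integer-valued functions.

These results do not apply here. Each support contributes a continuum of solutions, whose values depend nonlinearly on the random data. Discretization does not suffice either, because a support records nonzero components of arbitrarily small size. The closest continuous result we know is the smoothed bound of Li and Singer [13] for the Lasso path, which concerns a convex problem with one parameter. Moreover, all these bounds grow polynomially with the dimension, whereas sparse models are typically used when $n\gg s$. Polylogarithmic bounds are known for simpler objects, such as convex hulls of Gaussian perturbations of $n$ points in fixed dimension [7].

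In this paper, we establish the premise of [12] for arbitrary, possibly nonconvex, objectives with Lipschitz gradients and randomly perturbed linear terms. We first prove a polynomial bound for all perturbations with bounded density (Proposition 1). Our main result (Proposition 2) shows that, under Gaussian noise and for fixed $m$, the expected number of supports is polynomial in $s$, $\ln n$ and the inverse noise level. In particular, only that many variables are needed for the entire Pareto set. Both results concern global optimality and exact supports in the perturbed problem.

Section 2 introduces the model. Sections 3 and 4 treat bounded densities and Gaussian noise, respectively. Section 5 derives bounds for the whole Pareto set and discusses their tightness. Section 6 gives an initialization strategy for SFSD that misses no support, and Section 7 contains concluding remarks.

## 2 Preliminaries

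We deal with the problem

$$\min_{x\in\mathbb R^n}\ F(x)=G(x)+Cx\quad\text{s.t.}\quad x\in\Omega=\{x\mid \|x\|_0\le s\},\tag{1}$$

where $m\ge2$, $1\le s<n$, $F=(f_1,\dots,f_m)^\top$ and $G=(g_1,\dots,g_m)^\top$. The function $G$ is deterministic. The matrix $C\in\mathbb R^{m\times n}$ has independent random entries, and its columns are denoted by $c_1,\dots,c_n$. The following assumption holds throughout.

**Assumption 1.** Each $g_j$ is differentiable, and $\nabla g_j$ is Lipschitz continuous with constant $L>0$ in the Euclidean norm $\|\cdot\|$.

By the descent lemma, for all $j$, $x$ and $d$,

$$|f_j(x+d)-f_j(x)-\nabla f_j(x)^\top d|\le \tfrac L2\|d\|^2.\tag{2}$$

**Definition 1.** A point $x\in\Omega$ is *weakly Pareto optimal* if no $z\in\Omega$ satisfies $F(z)<F(x)$. It is *Pareto optimal* if no $z\in\Omega$ satisfies $F(z)\le F(x)$ and $F(z)\ne F(x)$. We denote by $\mathcal P$ the set of weakly Pareto optimal points.

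**Additional notation.** Inequalities between vectors are componentwise. We write $[n]=\{1,\dots,n\}$, $S_1(x)=\{i\mid x_i\neq0\}$ and $\mathbb R^J=\{x\mid S_1(x)\subseteq J\}$. If $|J|=s$ and $x\in\mathbb R^J$, then $J$ is a *super support set* of $x$. The vector of ones in $\mathbb R^m$ is $\mathbf 1$, and $e_i$ is a coordinate vector. Cubes are axis-parallel. The events considered below are built from projections of $\sigma$-compact sets, so they are Borel.

**Definition 2.** For $X\subseteq\Omega$, we denote by $N(X)$ the least number of subspaces $\mathbb R^J$, with $|J|=s$, whose union contains $X$.

Without perturbations, $N(\mathcal P)$ admits no nontrivial bound.

**Example 1.** Let $f_{1,2}(x)=\frac12\|x\|^2-\sum_ix_i\pm\sum_i2^ix_i$. The minimizers of $f_1+f_2$ over $\Omega$ are exactly the indicator vectors of the sets of size $s$. They are all Pareto optimal, and their images are distinct. Hence each of the $\binom ns$ supports contributes a point of the front that no other support attains.

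### 2.1 Scalarization and Counting Tools

For $w\in\mathbb R^m$, consider the Chebyshev scalarization

$$\Phi_w(x)=\max_{j}\,(f_j(x)-w_j).$$

We call $x\in\Omega$ an *$\varepsilon$-minimizer* of $\Phi_w$ if $\Phi_w(x)\le\Phi_w(z)+\varepsilon$ for all $z\in\Omega$. Replacing $C$ by $C+\mathbf 1u^\top$ adds $u^\top x$ to $\Phi_w(x)$, a fact we use repeatedly.

As in [18], the analysis starts by dividing the objective space into small cells.

**Lemma 1.** *Let $Y\subset\mathbb R^m$ be a cube of side $R$ and let $\varepsilon>0$. There is a set $W(Y,\varepsilon)\subset\mathbb R^m$, independent of $C$ and of size at most $(1+2R/\varepsilon)^{m-1}$, such that every $x\in\mathcal P\cap F^{-1}(Y)$ is an $\varepsilon$-minimizer of $\Phi_w$ for some $w\in W(Y,\varepsilon)$.*

*Proof.* If $F(x)\in Y$, each difference $f_j(x)-f_m(x)$ lies in a fixed interval of length $2R$. Set $w_m=0$ and, for $j<m$, obtain $w_j$ by rounding this difference down to a grid of mesh $\varepsilon$ starting at the left end of the interval. With $t=f_m(x)$, we have $t\le f_j(x)-w_j\le t+\varepsilon$ for all $j$. If $x\in\mathcal P$, every $z\in\Omega$ has $f_j(z)\ge f_j(x)$ for some $j$. Thus $\Phi_w(z)\ge t\ge\Phi_w(x)-\varepsilon$. ∎

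A family $\mathcal N$ of subsets of $[n]$ *shatters* $I\subseteq[n]$ if every subset of $I$ equals $J\cap I$ for some $J\in\mathcal N$. We need Pajor's form of the Sauer–Shelah lemma.

**Lemma 2** ([17]). *Every family $\mathcal N$ of subsets of $[n]$ shatters at least $|\mathcal N|$ sets.*

We also use the Chernoff bounds [14, Theorems 4.4 and 4.5]. If $Z$ is a sum of independent indicator variables, then

$$\mathbb P(Z\ge t)\le2^{-t}\ \text{ for } t\ge6\,\mathbb EZ,\qquad \mathbb P(Z\le \tfrac12\mathbb EZ)\le\exp(-\mathbb EZ/8).\tag{3}$$

## 3 Perturbations with Bounded Density

In this section, each entry of $C$ has a density bounded by $\phi$. We set

$$\varepsilon_0=\frac1{20\,m^5n^2L\phi^2},$$

and we let $\mathcal N(w)$ be the family of all super support sets of the $\varepsilon_0$-minimizers of $\Phi_w$.

The classical isolation lemmas [4, 16] show that a near tie forces one random coefficient to be close to a threshold. Here this can fail for an individual variable, because a kink of $\Phi_w$ may hold it at zero. We will show that it holds for at least one variable in any group of $m$, and then use Lemma 2 to count. We begin with the threshold estimate.

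**Lemma 3.** *Let $c\in\mathbb R^m$ have independent entries with densities at most $\phi$. Let $U\subseteq\mathbb R^m$ be closed and such that $u\in U$ and $u'\ge u$ imply $u'\in U$. Then $\mathbb P(c\in U,\ c-\tau\mathbf 1\notin U)\le m\phi\tau$ for all $\tau>0$.*

*Proof.* Subtract $\tau$ from the entries of $c$ one at a time. On the stated event, the vector leaves $U$ at some step $j$. Given the other entries, leaving at step $j$ confines the $j$-th entry to an interval of length $\tau$. A union bound over $j$ completes the proof. ∎

**Lemma 4.** *For every fixed $w\in\mathbb R^m$, we have $\mathbb E|\mathcal N(w)|\le \mathrm e\,n^{m-1}$.*

*Proof.* Let $\tau=1/(2m^2n\phi)$, so that $\varepsilon_0=\tau^2/(5mL)$. We claim that, for every $I\subseteq[n]$ with $|I|=k\ge m$,

$$\mathbb P(\mathcal N(w)\text{ shatters }I)\le n^{-(k-m+1)}.\tag{4}$$

Given (4), the expected number of shattered sets of any size $k\ge0$ is at most $n^{m-1}/k!$. The result then follows from Lemma 2.

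To prove (4), condition on the columns outside $I$. For $A\subseteq I$, define

$$\Omega_A=\{x\in\Omega\mid x_i=0\ \ \forall i\in I\setminus A\},\qquad v=\inf_{\Omega_\emptyset}\Phi_w.$$

The value $v$ is now fixed. If $v=-\infty$, then $\mathcal N(w)$ is empty, so we may assume that $v$ is finite. Consider the property

$$\Phi_w(x)\ge v-\varepsilon_0\quad\text{for all }x\in\Omega_A.\tag{5}$$

It depends only on the columns indexed by $A$. For $i\in A$, let $E(A,i)$ be the event that (5) holds, but fails after replacing $c_i$ by at least one of $c_i\pm\tau\mathbf 1$.

*Step 1: each $E(A,i)$ is unlikely.* Fix all columns but $c_i$. Let $U$ be the set of values of $c_i$ for which the inequality in (5) holds at all $x\in\Omega_A$ with $x_i\ge0$. This set satisfies the hypotheses of Lemma 3. If (5) holds at $c_i$ and fails at $c_i-\tau\mathbf 1$, a violating point has $x_i>0$. Hence $c_i\in U$ and $c_i-\tau\mathbf 1\notin U$. The opposite shift is symmetric, and therefore

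$$\mathbb P\big(E(A,i)\mid c_l,\ l\ne i\big)\le2m\phi\tau.\tag{6}$$

*Step 2: if $I$ is shattered and $|A|=m$, then $E(A,i)$ occurs for some $i\in A$.* Some member of $\mathcal N(w)$ is disjoint from $I$. Thus $\Omega_\emptyset$ contains an $\varepsilon_0$-minimizer, which implies (5). There is also $J\in\mathcal N(w)$ with $J\cap I=A$, and hence a point $x\in\mathbb R^J\subseteq\Omega_A$ with $\Phi_w(x)\le v+\varepsilon_0$.

The requirement $\nabla f_1(x)^\top d=\dots=\nabla f_m(x)^\top d$ consists of $m-1$ homogeneous equations, so it has a unit solution $d\in\mathbb R^A$. After a change of sign, $d_i\ge1/\sqrt m$ for some $i\in A$. Put $t=\tau/(L\sqrt m)$, and note that $x\pm td\in\mathbb R^J$.

Evaluate $\Phi_w$ at $x+td$ with column $c_i-\tau\mathbf 1$, and at $x-td$ with column $c_i+\tau\mathbf 1$. When we bound the average of these two values by (2), the gradient terms and the terms $\pm\tau x_i$ cancel. The average is thus at most

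$$v+\varepsilon_0+\frac L2t^2-\tau td_i\le v+\varepsilon_0-\frac{\tau^2}{2mL}<v-\varepsilon_0.$$

Hence one of the two shifts violates (5).

*Step 3: iteration.* Suppose that $I$ is shattered, and let $r=k-m+1$. Let $A_1$ consist of the first $m$ elements of $I$, and choose $i_1\in A_1$ by Step 2. Obtain $A_2$ by replacing $i_1$ with the next unused element of $I$, and continue in this way. We get a sequence $(A_l,i_l)_{l\le r}$ for which all the events $E(A_l,i_l)$ occur.

There are at most $m^r$ possible sequences. For a fixed one, the events with index greater than $l$ do not depend on $c_{i_l}$. Integrating over $c_{i_1},c_{i_2},\dots$ in this order and using (6), we bound the probability of their intersection by $(2m\phi\tau)^r$. The total is at most $(2m^2\phi\tau)^r=n^{-r}$, which proves (4). ∎

**Proposition 1.** *Let the entries of $C$ have densities at most $\phi$. For every fixed cube $Y\subset\mathbb R^m$ of side $R$,*

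$$\mathbb E\,N\big(\mathcal P\cap F^{-1}(Y)\big)\le \mathrm e\,n^{m-1}\left(1+40\,m^5n^2LR\phi^2\right)^{m-1}.$$

*Proof.* By Lemma 1, the subspaces associated with the families $\mathcal N(w)$, for $w\in W(Y,\varepsilon_0)$, cover $\mathcal P\cap F^{-1}(Y)$. We conclude by summing the bound of Lemma 4 over $w$. ∎

## 4 Gaussian Perturbations

We now let the entries of $C$ be centered Gaussian variables of variance $\sigma^2$. Given $D>0$ and $\beta\ge\max_j\|\nabla g_j(0)\|_\infty$, define

$$\Gamma=2+\frac{LD+\beta}{\sigma},\qquad \Delta=ms\Gamma\ln(2n).\tag{7}$$

Our goal is to cover $\mathcal P\cap[-D,D]^n$ by $\Delta^{O(m)}$ supports in expectation. In this section, all constants hidden in $O(\cdot)$ are absolute. We first locate the points of $\mathcal P$ up to a small error, which determines their large components. Exchange arguments then control the components that this approximation cannot detect.

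We subtract $G(0)$, and we measure $x$ in units of $\sigma/L$ and $F$ in units of $\sigma^2/L$. This preserves supports and Pareto optimality. We may thus assume

$$L=\sigma=1,\qquad G(0)=0,\qquad \|\nabla g_j(0)\|_\infty\le\Gamma,$$

and it suffices to cover $\mathcal P\cap X$, where $X=\Omega\cap[-\Gamma,\Gamma]^n$. We set

$$b=\sqrt{2\ln(2mn^{s+1})},\qquad M=3\sqrt s\,\Gamma+2b,\qquad\tau=\frac1{4mb},\qquad\delta=\frac{\tau^2}{16m^2M}.$$

Then $b\ge2$, and each of $b$, $M$, $1/\tau$ and $1/\delta$ is at most $\Delta^{O(1)}$.

Let $\mathcal E_0$ be the event that all entries of $C$ lie in $[-b,b]$. It fails with probability at most $2mn\exp(-b^2/2)=n^{-s}$. On $\mathcal E_0$, inequality (2) gives

$$F(X)\subseteq Y_0=[-s\Gamma M,\,s\Gamma M]^m.\tag{8}$$

We will also use the following property of a standard Gaussian vector $\xi$ of any dimension. If $\mathcal B$ is a Borel set of vectors with entries in $[-b,b]$, then

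$$\mathbb P(\xi\in\mathcal B)\le2\,\mathbb P(\xi\in\mathcal B+u)\qquad\text{whenever }\|u\|_1\le\frac1{2b}.\tag{9}$$

Indeed, for $z\in\mathcal B$, the ratio of the densities at $z$ and $z+u$ is $\exp(z^\top u+\|u\|^2/2)\le\exp(5/8)<2$.

### 4.1 Locating the Large Components

Let $\mathcal Y=\Omega\cap\delta\mathbb Z^n\cap[-2\Gamma,2\Gamma]^n$. We say that $y\in\mathcal Y$ *represents* $x\in X$ if

$$S_1(y)\subseteq S_1(x)\quad\text{and}\quad\|x-y\|_\infty\le\delta.$$

The next proof translates overlapping events so that they become disjoint. For linear costs on binary vectors, related translations appear in [8, 20]. We combine this idea with a convex penalty and with shifted grids in the manner of [9]. Covering numbers of near-optimal sets in other random problems are studied in [6].

**Lemma 5.** *There is a random set $\mathcal Y^*\subseteq\mathcal Y$ with $\mathbb E|\mathcal Y^*|\le\Delta^{O(m)}$ such that, on $\mathcal E_0$, every point of $\mathcal P\cap X$ is represented by an element of $\mathcal Y^*$.*

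*Proof.* Put

$$\gamma=\frac{\delta}{2s+4},\qquad\alpha=\frac{\delta}{4bms\Gamma},\qquad\varepsilon=\frac{\alpha\gamma}2.$$

For $r\in[s+1]$, let $\Lambda_r=2\gamma r+\delta\mathbb Z$. These sets are at distance at least $2\gamma$ from one another and from $0$. Let $X_r$ consist of the points of $X$ all of whose components are at distance at least $\gamma$ from $\Lambda_r$. A nonzero component excludes at most one $r$, and a zero component excludes none. Hence $X=\bigcup_rX_r$.

Fix $r$ and $w$. The points of $\Lambda_r$ divide the line into closed intervals $I_l\ni l\delta$, with $l\in\mathbb Z$. For $x\in X_r$, define $k(x)\in\mathbb Z^n$ by $x_i\in I_{k_i(x)}$. Then $\delta k(x)\in\mathcal Y$ represents $x$, and $\|k(x)\|_1\le2s\Gamma/\delta$.

Let $\mathcal B_k$ be the set of matrices with entries in $[-b,b]$ for which $\Phi_w$ has an $\varepsilon$-minimizer $x\in X_r$ with $k(x)=k$. We claim that the translates $\mathcal B_k-\alpha\mathbf 1k^\top$ are pairwise disjoint.

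Let $\psi:\mathbb R\to\mathbb R$ be a convex piecewise linear function with slope $l$ on $I_l$. The function $\psi(t)-lt$ is constant on $I_l$. Elsewhere, it exceeds this constant by at least $\operatorname{dist}(t,I_l)$. Displaying the dependence on the matrix, define

$$H(z;C)=\Phi_w(z;C)+\alpha\sum_i\psi(z_i).$$

Take $C\in\mathcal B_k$ with a corresponding point $x$, and let $C'=C-\alpha\mathbf 1k^\top$. Then

$$H(z;C')=\Phi_w(z;C)+\alpha\sum_i\big(\psi(z_i)-k_iz_i\big).$$

If $z\in X_r$ and $k(z)\ne k$, some $z_i$ is at distance at least $\gamma$ from $I_{k_i}$. Consequently,

$$H(z;C')\ge H(x;C')-\varepsilon+\alpha\gamma>H(x;C').$$

Thus every minimizer $z$ of $H(\cdot\,;C')$ over the compact set $X_r$ has $k(z)=k$. The matrix $C'$ therefore determines $k$, which proves the claim.

If $\mathcal B_k\neq\emptyset$, the absolute values of the entries of $\alpha\mathbf 1k^\top$ sum to at most $1/(2b)$. By (9) and disjointness,

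$$\sum_k\mathbb P(C\in\mathcal B_k)\le2.$$

Let $\mathcal Y^*$ collect the vectors $\delta k$ such that $C\in\mathcal B_k$ for some $r\in[s+1]$ and some $w\in W(Y_0,\varepsilon)$. The representation property follows from (8) and Lemma 1. Moreover,

$$\mathbb E|\mathcal Y^*|\le2(s+1)(1+4s\Gamma M/\varepsilon)^{m-1}\le\Delta^{O(m)}.\qquad∎$$

### 4.2 Controlling the Small Components

Lemma 5 alone does not bound $N$, since one vector $y$ can represent points with very many different supports. To restrict them, we study the columns of the Jacobian of $F$,

$$a_i(x)=\partial_iG(x)+c_i\in\mathbb R^m.$$

For $x\in X\cup\mathcal Y$ we have $\|\partial_iG(x)\|_\infty\le3\sqrt s\,\Gamma$. Hence $\|a_i(x)\|_\infty\le M$ on $\mathcal E_0$.

Let $p=\lfloor2mM/\tau\rfloor+1$, and let $\mathcal Q$ be a family of $p^m$ disjoint half-open cubes of side $\tau$ covering $[-mM,mM]^m$. Set

$$B=\left\lceil96\ln\left(3|\mathcal Y|p^mn^s\right)\right\rceil\ge24s.$$

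Since $|\mathcal Y|\le n^s(1+4\Gamma/\delta)^s$, both $p$ and $B$ are at most $\Delta^{O(1)}$. In this subsection we assume that

$$\sqrt n\ge\max\{p+1,\ 2mB\}.\tag{10}$$

Let $h=\lceil\sqrt n\,\rceil$, and let $q$ be the least positive integer with $h^q>p^m$. Then

$$q\le m,\qquad Bqh\le n,\qquad n^{q-1}\le p^{2m}.\tag{11}$$

We call $Q\in\mathcal Q$ *crowded at $y$* if $a_i(y)\in Q$ for at least $B$ indices $i$.

**Lemma 6.** *Assume (10). There is an event $\mathcal E\subseteq\mathcal E_0$, of probability at least $1-2n^{-s}$, on which the following hold for all $y\in\mathcal Y$ and all $S\subseteq[n]$ with $|S|\le s$:*

1. *if $Q$ is crowded at $y$, each of the cubes $Q\pm2\tau\mathbf 1$ contains $a_i(y)$ for some $i\notin S$;*
2. *there is $d\in\{0,\pm1\}^n$, vanishing on $S$, with $\|d\|_0\le2q$ and $\sum_id_ia_i(y)\le-2\tau\mathbf 1$.*

*Proof.* Fix $y\in\mathcal Y$.

*Point 1.* Fix $Q\in\mathcal Q$. Let $Z$ count the indices with $a_i(y)\in Q$ and $\|c_i\|_\infty\le b$. Let $Z^\pm$ count those with $a_i(y)\in Q\pm2\tau\mathbf 1$. Since $\|2\tau\mathbf 1\|_1=1/(2b)$, inequality (9) gives $\mathbb EZ\le2\,\mathbb EZ^\pm$.

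If $\mathbb EZ\le B/6$, then $\mathbb P(Z\ge B)\le2^{-B}$ by (3). Otherwise $\mathbb EZ^\pm>B/12\ge2s$, and (3) gives $\mathbb P(Z^\pm\le s)\le\exp(-B/96)$. In both cases, for each sign,

$$\mathbb P(Z\ge B,\ Z^\pm\le s)\le\exp(-B/96).$$

If $\mathcal E_0$ holds and these two events do not occur, Point 1 holds for $y$, $Q$ and every $S$.

*Point 2.* Write $c_i=c_i'+\xi_i\mathbf 1$, where $\xi_i$ is the mean of the entries of $c_i$. The $\xi_i$ are independent centered Gaussian variables of variance $1/m$, and they are independent of all the $c_i'$. Condition on the $c_i'$. We may assume $\|c_i'\|_\infty\le2b$ for all $i$, since otherwise $\mathcal E_0$ fails. The vectors $a_i'=\partial_iG(y)+c_i'$ are now fixed and lie in $[-M,M]^m$.

By (11), we can form $B$ disjoint groups of indices, each made of $q$ blocks of size $h$. Within a group, choosing one index per block gives $h^q>p^m$ sums of $q$ vectors $a_i'$. Two of these sums lie in the same cube of $\mathcal Q$. Their difference yields a nonzero $d\in\{0,\pm1\}^n$, supported in the group, with

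$$\|d\|_0\le2q,\qquad\Big\|\sum_id_ia_i'\Big\|_\infty\le\tau.$$

The variable $\sum_id_i\xi_i$ is centered Gaussian with variance at least $1/m$. As $3\tau\le1/(2\sqrt m)$, its absolute value is at least $3\tau$ with probability at least $1/2$. When this happens, one of $\pm d$ satisfies the inequality in Point 2.

The groups succeed independently. By (3), more than $s$ of them succeed, except with probability at most $\exp(-B/16)$. In that case, every $S$ misses some successful group.

Finally, the exceptional probabilities, summed over $y$, $Q$ and the two signs, total at most $|\mathcal Y|(2p^m+1)\exp(-B/96)\le n^{-s}$. Adding the failure probability of $\mathcal E_0$ gives the result. ∎

**Lemma 7.** *Assume (10) and let $\mathcal E$ occur. Let $x\in\mathcal P\cap X$ be represented by $y\in\mathcal Y$, and put $T=S_1(x)\setminus S_1(y)$. Then:*

1. *for each $i\in T$, the cube of $\mathcal Q$ containing $a_i(y)$ is not crowded at $y$;*
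2. *$|T|\le2q-1$.*

*Proof.* We have $0<|x_i|\le\delta$ for $i\in T$, and $\|x-y\|\le\sqrt s\,\delta$. Hence, for all $j$ and all $d\in\{0,\pm1\}^n$ with $\|d\|_0\le2m$,

$$|(\nabla f_j(x)-\nabla f_j(y))^\top d|\le\sqrt{2ms}\,\delta\le\tau/2.\tag{12}$$

We apply Lemma 6 with $S=S_1(x)$.

*Point 1.* Suppose that $i\in T$ and that $a_i(y)$ lies in a crowded cube $Q$. Choose $i'\notin S$ with $a_{i'}(y)\in Q-2\tau\operatorname{sign}(x_i)\mathbf 1$, and set

$$d=\operatorname{sign}(x_i)(e_{i'}-e_i),\qquad t=|x_i|.$$

Then $\nabla f_j(y)^\top d\le-\tau$ for all $j$. The point $x+td$ is feasible, because its $i$-th component vanishes. By (2), (12) and $t\le\delta<\tau/2$,

$$f_j(x+td)-f_j(x)\le-t\tau/2+t^2<0\quad\text{for all }j.$$

This contradicts $x\in\mathcal P$.

*Point 2.* Suppose that $|T|\ge2q$. Let $u$ agree with $x$ on $2q$ indices of $T$ and vanish elsewhere. Take $d$ from Point 2 of Lemma 6 and set $t=\tau/(2m)$. The point $z=x-u+td$ is feasible, and $u$ and $d$ have disjoint supports. By (2) and (12), for all $j$,

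$$f_j(z)-f_j(x)\le2mM\delta-t\tau+m\delta^2+mt^2\le3mM\delta-\frac{\tau^2}{4m}=-\frac{\tau^2}{16m}<0.$$

This again contradicts $x\in\mathcal P$. ∎

### 4.3 The Polylogarithmic Bound

We can now state the main result in the original units.

**Proposition 2.** *There is an absolute constant $K$ with the following property. Let $G$ satisfy Assumption 1, let the entries of $C$ be independent centered Gaussian variables of variance $\sigma^2$, and let $\beta\ge\max_j\|\nabla g_j(0)\|_\infty$. Then, for every $D>0$,*

$$\mathbb E\,N\big(\mathcal P\cap[-D,D]^n\big)\le\left(ms\Big(2+\frac{LD+\beta}\sigma\Big)\ln(2n)\right)^{Km}.$$

*Proof.* We work in the normalized problem. Since $N\le\binom ns\le n^s$ always, an event of probability at most $2n^{-s}$ contributes at most $2$ to the expectation.

If (10) fails, then $n\le\Delta^{O(1)}$. By (8) and Proposition 1, applied with $Y=Y_0$ and $L=\phi=1$, we get $\mathbb EN(\mathcal P\cap X)\le\Delta^{O(m)}$.

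Now assume (10) and let $\mathcal E$ occur. By Lemmas 5 and 7, the support of each $x\in\mathcal P\cap X$ has the form $S_1(y)\cup T$, with $y\in\mathcal Y^*$ and $|T|\le2q-1$. A nonempty $T$ can be listed as a tuple of $2q-1$ indices, with repetitions allowed. Its first index corresponds to a cube that is not crowded at $y$, which leaves at most $Bp^m$ choices for it. By (11), each $y$ thus accounts for at most

$$1+Bp^mn^{2q-2}\le1+Bp^{5m}$$

supports. Therefore

$$\mathbb EN(\mathcal P\cap X)\le(1+Bp^{5m})\,\mathbb E|\mathcal Y^*|+2\le\Delta^{O(m)}.\qquad∎$$

## 5 The Whole Pareto Set and Tightness of the Bounds

The restriction to a bounded region can be dropped under a growth condition. The condition below holds for strongly convex functions, but it does not require convexity.

**Assumption 2.** There are $\mu\in(0,L]$ and $\beta\ge\max_j\|\nabla g_j(0)\|_\infty$ such that $g_j(x)\ge g_j(0)-\beta\|x\|_1+\frac\mu2\|x\|^2$ for all $j$ and all $x\in\Omega$. We write $\kappa=L/\mu$.

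**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *If the entries of $C$ lie in $[-\rho,\rho]$ and have densities at most $\phi$, then*
$$\mathbb EN(\mathcal P)\le\mathrm e\,n^{m-1}\left(1+320\,m^5n^2s\kappa^2(\beta+\rho)^2\phi^2\right)^{m-1}.$$
2. *If they are centered Gaussian variables of variance $\sigma^2$, then, for an absolute constant $K'$,*
$$\mathbb EN(\mathcal P)\le\big(ms\kappa(2+\beta/\sigma)\ln(2n)\big)^{K'm}.$$

*Proof.* Suppose that all entries of $C$ lie in $[-\rho,\rho]$. Each $x\in\mathcal P$ satisfies $f_j(x)\le f_j(0)$ for some $j$. Assumption 2 then gives

$$\|x\|\le2\sqrt s\,(\beta+\rho)/\mu.\tag{13}$$

By (2), the set $F(\mathcal P)$ lies in the cube $Y$ centered at $G(0)$ with side

$$R=8Ls(\beta+\rho)^2/\mu^2.\tag{14}$$

Point 1 now follows from Proposition 1. In the Gaussian case, (13) holds with $\rho=\sigma b$, except with probability at most $n^{-s}$. Point 2 follows from Proposition 2, with $D$ equal to the right-hand side of (13). ∎

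**Remark 1.** Consider the bi-objective quadratic benchmark of [12], with independent uniform linear coefficients. For any Hessians with spectra in $[1,\kappa]$, Point 1 gives $\mathbb EN(\mathcal P)=O(n^3s\kappa^2)$. With standard Gaussian coefficients, Point 2 gives $(2s\kappa\ln(2n))^{O(1)}$.

The different dependence on $n$ in these two cases is not an artifact of the proofs.

**Example 2.** Let $m=2$, $s=1$ and $n=64\nu^5$, with $\nu\ge2$ an integer. Divide $[n]$ into $\nu$ groups of equal size, and let $k(i)$ be the group of $i$. Let $u^k\in\mathbb R^2$ be the unit vector at angle $\frac\pi6+\frac{k\pi}{6\nu}$. Consider

$$F(x)=\tfrac12\|x\|^2\mathbf 1+\sum_ix_ia_i,\qquad a_i=2u^{k(i)}+c_i,$$

with $c_i$ uniform in $[-1,0]^2$, so that $a_i\ge0$. A minimizer of $(u^k)^\top F$ over $\Omega$ is Pareto optimal, and it is supported on an index maximizing $(u^k)^\top a_i$.

Outside group $k$, this quantity is at most $2\cos\frac\pi{6\nu}\le2-\frac1{4\nu^2}$. An index of group $k$ exceeds this level if $\|c_i\|_\infty\le1/(8\nu^2)$, which has probability $1/(64\nu^4)$. Each group thus contributes a support with probability at least $1-1/\mathrm e$. Hence $\mathbb EN(\mathcal P)\ge\nu/2$, which is of order $n^{1/5}$, although all the other parameters in Point 1 of Corollary 1 are constant.

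We next examine the exponents.

**Proposition 3.** *For all integers $m,\nu\ge2$ there is an instance of (1) with $n=O(m\ln\nu)$, $L=34$ and $\max_j\|\nabla g_j(0)\|_\infty\le1$ that has the following property. Whenever all entries of $C$ are at most $1/(4n^2)$ in absolute value, there are $\nu^{m-1}$ Pareto optimal points with distinct supports of size $s$. These points lie in $[-2\nu,2\nu]^n$, and their images lie in $[-2n\nu,2n\nu]^m$.*

*Proof.* The construction is given in Appendix A. ∎

**Remark 2.** Fix $m$ and let $\nu\to\infty$. With uniform noise on $[-\frac1{4n^2},\frac1{4n^2}]$, we have $LR\phi^2=\nu^{1+o(1)}$ and $n=\nu^{o(1)}$. The exponent $m-1$ of $LR\phi^2$ in Proposition 1 therefore cannot be lowered, even at the price of an arbitrary polynomial factor in $n$.

With Gaussian noise and $\sigma=1/(4mn^3)$, Chebyshev's inequality shows that the condition on $C$ holds with probability at least $1/2$. Taking $D=2\nu$ gives $\Delta=\nu^{1+o(1)}$, so the expectation in Proposition 2 can be as large as $\Delta^{m-1-o(1)}$. The exponent $Km$ is thus optimal up to the value of $K$.

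## 6 A Complete Initialization Strategy

The initialization strategies of [12] offer no guarantee of finding every relevant support. Lemma 4 leads to one that does, because it also counts nearly optimal supports. We work under the hypotheses of Point 1 of Corollary 1, with $Y$ and $R$ as in (14), and we set $\varepsilon=\varepsilon_0/6$.

For a binary string $u$ of length at most $n$, consider the sets $J$ of size $s$ whose indicator vector begins with $u$. Let $V(w,u)$ be the minimum of $\Phi_w$ over the corresponding subspaces $\mathbb R^J$. It is attained by Assumption 2, unless there is no such $J$, in which case we set $V(w,u)=+\infty$. We assume access to a scalar solver returning a value $\widetilde V(w,u)$ within $\varepsilon$ of $V(w,u)$.

> **Algorithm 1: Support Enumeration**
>
> For each $w\in W(Y,\varepsilon)$:
>
> 1. Let $\mathcal L_0$ contain only the empty string $\emptyset$.
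> 2. For $l=1,\dots,n$, let $\mathcal L_l$ consist of the one-bit extensions $u$ of strings in $\mathcal L_{l-1}$ that satisfy $\widetilde V(w,u)\le\widetilde V(w,\emptyset)+3\varepsilon$.
> 3. Output the sets whose indicator vectors belong to $\mathcal L_n$.

**Proposition 4.** *Algorithm 1 outputs every super support set of every weakly Pareto optimal point. Its expected number of solver calls is at most $(1+2\mathrm e\,n^m)(1+12R/\varepsilon_0)^{m-1}$.*

*Proof.* Let $x\in\mathcal P$ have super support set $J$, and choose $w$ by Lemma 1. Every prefix $u$ of the indicator vector of $J$ satisfies $V(w,u)\le V(w,\emptyset)+\varepsilon$. It therefore passes the test in Step 2, and $J$ is output.

Conversely, a string passing the test satisfies $V(w,u)\le V(w,\emptyset)+5\varepsilon$. It is then a prefix of the indicator vector of a member of $\mathcal N(w)$. Hence $|\mathcal L_l|\le|\mathcal N(w)|$ for all $l$, and each $w$ requires at most $1+2n|\mathcal N(w)|$ calls. Lemmas 1 and 4 give the stated bound. ∎

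**Remark 3.** Proposition 4 is a reduction, and the scalar problems remain hard in general. For fixed $m$, it shows that solving them to inverse-polynomial accuracy is enough to obtain a list of supports covering the exact Pareto set.

## 7 Conclusions

We have shown that, after a random perturbation of the linear terms, the Pareto set of a smooth cardinality-constrained problem lies in few coordinate subspaces. For a fixed number of objectives, their expected number is polynomial in the dimension under any bounded density, and polylogarithmic under Gaussian noise. This justifies reconstructing the front one support at a time, and it yields an initialization with a completeness guarantee.

The bounds are asymptotic, and we have not optimized the constant $K$ or the power of $n$ in Proposition 1. Their best values remain open. Our exchange arguments also move freely within coordinate subspaces, so additional constraints, such as those of the portfolio models in [1], would require further work.

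## Appendix A. Proof of Proposition 3

Let $r=\lceil(m-1)\log_2\nu\rceil$, $n=m-1+2r$ and $s=m-1+r$. Write $x=(t,z)\in\mathbb R^{m-1}\times\mathbb R^{2r}$. Since $\binom{2r}r\ge2^r\ge\nu^{m-1}$, we can assign to the vectors $k\in[\nu]^{m-1}$ distinct binary vectors $z^k$ with $r$ ones. Put $x^k=(k,z^k)$ and define

$$H(x)=\operatorname{dist}\big(z,[0,1]^{2r}\big)^2-\sum_k\max\{0,\,1-4\|x-x^k\|^2\}^2,$$

$$G(x)=H(x)\mathbf 1+\Big(t_1,\dots,t_{m-1},-\sum_jt_j\Big)^\top.$$

The open balls $U_k$ of radius $1/2$ about the points $x^k$ are disjoint. The $k$-th term of the sum is continuously differentiable, vanishes outside $U_k$, and has Hessian of norm at most $32$ in $U_k$. The squared distance has a $2$-Lipschitz gradient, so Assumption 1 holds with $L=34$. Furthermore, $\nabla H(0)=0$, $H\ge-1$ and $H(x^k)=-1$.

We claim that $F(x)\le F(x^k)$ implies $x\in U_k$. Let $\theta=\|t-k\|_\infty$ and $\zeta=\operatorname{dist}(z,[0,1]^{2r})$. The components of the linear part of $G$ sum to zero, so one of them increases by at least $\theta/(m-1)\ge\theta/n$ from $x^k$ to $x$. Also,

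$$\|C(x-x^k)\|_\infty\le\frac{\|x-x^k\|_1}{4n^2}\le\frac{\theta+1+\zeta}{4n}.$$

Thus $F(x)\le F(x^k)$ requires

$$H(x)+1+\frac{3\theta-1-\zeta}{4n}\le0.\tag{A1}$$

If $x$ lies in none of the balls, then $H(x)=\zeta^2$ and (A1) fails. If $x\in U_{k'}$ with $k'\ne k$, then $\theta>1/2$ and $\zeta<1/2$, so (A1) fails again. This proves the claim.

The set $\{x\in\Omega\mid F(x)\le F(x^k)\}$ is therefore a nonempty compact subset of $U_k$. A minimizer of $\sum_jf_j$ over it is Pareto optimal. Since $x^k$ has $s$ components that are at least $1$, this minimizer has the same support as $x^k$. These $\nu^{m-1}$ supports are distinct. Finally, every $x\in U_k$ satisfies $\|x\|_\infty\le2\nu$ and $|f_j(x)|\le1+2(m-1)\nu+\nu\le2n\nu$. ∎
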